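# The number of integer variables in optimization models for oblique classification trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exact models for oblique classification trees keep the two sides of each split a distance $\mu$ apart. In the model of Bertsimas and Dunn this margin must be empty. In the flow model of Alès, Huré and Lambert, misclassified data may lie in it. We ask how many integer variables each model needs, over all its reformulations, and we determine both numbers with their leading constants. Fix the depth $\delta$ and the margin $\mu$, and consider $n$ data with $m$ features. The first model needs asymptotically $(2^\delta-1)\log_2 n\,\ln m/V(\mu)$ integer variables, where $V$ is Vajda's function. A linear formulation of polynomial size attains this number, and no convex formulation of any size does better. The flow model needs asymptotically $(2^\delta-1)\,m\log_2(n/m)$. When $n=m$, the two numbers are $\Theta(\log^2n)$ and $\Theta(n)$. Finally, the first model is complete for polynomial time with $O(\log^2)$ nondeterministic bits, while the second is NP-complete.

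**Keywords:** optimal classification trees, mixed-integer formulations, number of integer variables, margin, limited nondeterminism

## 1 Introduction

### 1.1 Related works

An oblique classification tree sends a data point from its root to a leaf through a sequence of linear tests. A tree of given depth with the fewest training errors can be computed by Mixed-Integer Linear Programming (MILP). The reference model is $(T^H)$ of [Bertsimas and Dunn, 2017]. In [Alès et al., 2023], its error count is reformulated, and the flow model of [Aghaei et al., 2020] is extended into an oblique model $(F^H)$.

Both models replace the strict inequality of a test by a margin $\mu>0$, but they do not apply it to the same data. Model $(T^H)$ applies it to all of them, and $(F^H)$ only to those that are correctly classified. Proposition 6 of [Alès et al., 2023] shows that $(F^H)$ can therefore have a strictly better optimal value. We study what this freedom costs in integer variables.

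Both models have binary variables for every data point. For axis-aligned splits or categorical features, such variables can be avoided [Günlük et al., 2016, Verwer and Zhang, 2019]. General methods give lower bounds on the number of integer variables, with a restriction on the size of the formulation [Cevallos et al., 2018] or without one [Lubin et al., 2017]. We know of no such bound for oblique trees.

The closest results come from learning theory. For $n$ points of the Euclidean unit ball, a hyperplane with largest empty margin $\mu$ can be found in time $n^{O(1/\mu^2)}$ [Karnin et al., 2011]. The tree models use another geometry, with data in a cube and coefficients bounded in $\ell_1$ norm. There, sampling features as in [Schapire et al., 1998] describes the partition made by a split with about $2\mu^{-2}\log_2n\,\ln m$ bits. Multiplicative updates give bounds of the same order [Littlestone, 1988, Zhang, 2002]. When data may violate the margin, [Diakonikolas et al., 2020] give algorithms and conditional lower bounds for one hyperplane, with both the margin and the error approximated. These works do not determine the leading constant, and they give no lower bound for formulations.

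### 1.2 Our Contribution

For every fixed depth $\delta\ge1$ and rational margin $\mu\in(0,1)$, we obtain:

1. A polynomial-size reformulation of $(T^H)$ with asymptotically $(2^\delta-1)\log_2n\,\ln m/V(\mu)$ binary variables. The constant $1/V(\mu)$ is at most a quarter of the sampling constant $2\mu^{-2}$.
2. A matching unconditional lower bound for all mixed-integer convex formulations. It also determines, to first order in the exponent, how many partitions a split can make.
3. Matching bounds for $(F^H)$, which needs exponentially more integer variables.
4. A classification of both optimization problems by completeness results, which extends the separation to reformulations that only preserve the optimal value, unless NP has quasi-polynomial algorithms.

Section 2 defines the models and the quantity that we study. Sections 3 to 6 prove the four results in this order, and Section 7 concludes.

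## 2 Preliminaries

A dataset consists of $n$ rational vectors $X_i\in[0,1]^m$, $i\in\mathcal I$, each with a class. The complete binary tree of depth $\delta$ has a set $\mathcal N$ of $N=2^\delta-1$ internal nodes and a set $\mathcal L$ of leaves. The ancestors of a leaf $\ell$ at which its path turns left and right form the sets $A_L(\ell)$ and $A_R(\ell)$. We write $[k]=\{1,\dots,k\}$. Hidden constants may depend on $\delta$ and $\mu$.

A *split* is a pair $(a,b)$ with $\|a\|_1\le1$ and $|b|\le1$. It sends $X$ to the left if $a^\top X\le b-\mu$, and to the right if $a^\top X\ge b$. Otherwise it *blocks* $X$.

We minimize the number of errors, with no sparsity penalty and no minimal leaf size. This is the case $\alpha=\beta=0$ of [Alès et al., 2023].

### 2.1 The model with an empty margin [Bertsimas and Dunn, 2017]

Model $(T^H)$ chooses a split $(a_t,b_t)$ for each $t\in\mathcal N$ and a majority class for each leaf. Binary variables $z_{i,\ell}$ assign the data to the leaves, subject to

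$$
\begin{aligned}
&\textstyle\sum_{\ell}z_{i,\ell}=1,\quad \|a_t\|_1\le1,\quad |b_t|\le1 && i\in\mathcal I,\ t\in\mathcal N &(1)\\
&a_t^\top X_i+\mu\le b_t+(2+\mu)(1-z_{i,\ell}) && i\in\mathcal I,\ \ell\in\mathcal L,\ t\in A_L(\ell) &(2)\\
&a_t^\top X_i\ge b_t-2(1-z_{i,\ell}) && i\in\mathcal I,\ \ell\in\mathcal L,\ t\in A_R(\ell). &(3)
\end{aligned}
$$

Thus a family of splits is feasible exactly when no data point is blocked on its path. An inactive node corresponds to the split $(0,0)$.

### 2.2 The flow model [Alès et al., 2023]

In $(F^H)$, an internal node is either active and applies a split, or inactive with $(a_t,b_t)=(0,0)$. Inactive nodes and leaves predict a class. A data point can carry a unit of flow exactly when it travels through active nodes, without being blocked, to a node that predicts its class. All other data are errors. A blocked data point therefore costs one error in $(F^H)$, whereas it makes the tree infeasible in $(T^H)$.

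### 2.3 Counting integer variables

For a model $M$ and a dataset, let

$$E(M)=\{(a,b,e):\ e\le n,\ M\text{ has a solution with splits }(a_t,b_t)_{t\in\mathcal N}\text{ and at most }e\text{ errors}\}.$$

A *formulation of $M$ with $k$ integer variables* is a convex set $C\subseteq\mathbb R^s\times\mathbb R^k$ such that $E(M)$ is a coordinate projection of $C\cap(\mathbb R^s\times\mathbb Z^k)$. We restrict neither $s$ nor the description of $C$, and the integer variables may be unbounded. For example, the linearizations $(QF^H)$ and $(QG^H)$ of [Alès et al., 2023] are formulations of $(T^H)$.

Let $I_T(n,m)$ be the least $k$ such that $(T^H)$ has a formulation with $k$ integer variables on every dataset with at most $n$ data and at most $m$ features. Define $I_F(n,m)$ likewise for $(F^H)$. Our lower bounds use the midpoint lemma.

**Lemma 1** ([Lubin et al., 2017, Lemma 2]). *If $E(M)$ contains $w$ points whose pairwise midpoints all lie outside $E(M)$, then every formulation of $M$ has at least $\log_2w$ integer variables.*

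*Proof.* Lift the points to $C\cap(\mathbb R^s\times\mathbb Z^k)$. If $w>2^k$, two lifts have integer parts that agree modulo 2, and their midpoint lies in the same set. □

For probability vectors, let $\mathrm{KL}(p\|w)=\sum_jp_j\ln(p_j/w_j)\ge0$. Write $\mathrm{kl}(q'\|q)$ for its value on $(q',1-q')$ and $(q,1-q)$. Vajda's function [Vajda, 1970] is, up to the scaling of its argument,

$$V(\mu)=\inf_{0<q<1-\mu}\mathrm{kl}(q+\mu\,\|\,q).$$

By symmetry, $\mathrm{kl}(q'\|q)\ge V(|q'-q|)$, and Pinsker's inequality gives $V(\mu)\ge2\mu^2$. Since $\mathrm{kl}$ is jointly convex, $V$ is convex and hence continuous on $(0,1)$.

## 3 A new formulation based on $(T^H)$

We first describe the partition made by a split with a short binary word. The bits of these words then become the only integer variables.

### 3.1 Encoding a split

We use a multiplicative update with the usual entropy analysis [Littlestone, 1988, Freund and Schapire, 1999]. Let $w$ be a positive probability vector, let $x$ have entries in $[0,1]$, and let $c,c'\in(0,1)$. Define $U(w,x,c,c')$ as the probability vector proportional to $(w_jf(x_j))_j$, where

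$$f(s)=\frac{c'}{c}\,s+\frac{1-c'}{1-c}\,(1-s).$$

**Lemma 2.** *Let $p$ be a probability vector such that $w^\top x\le c<c'\le p^\top x$ or $w^\top x\ge c>c'\ge p^\top x$. Replacing $w$ by $U(w,x,c,c')$ decreases $\mathrm{KL}(p\|w)$ by at least $\mathrm{kl}(c'\|c)$.*

*Proof.* The decrease equals $\sum_jp_j\ln f(x_j)-\ln f(w^\top x)$. By concavity of the logarithm,

$$\ln f(s)\ge g(s):=s\ln\frac{c'}c+(1-s)\ln\frac{1-c'}{1-c}.$$

The affine functions $f$ and $g$ both increase if $c'>c$, and both decrease if $c'<c$. Hence $f(w^\top x)\le f(c)=1$ and $\sum_jp_jg(x_j)=g(p^\top x)\ge g(c')=\mathrm{kl}(c'\|c)$. □

A classical encoding lists the data on which updates are made [Floyd and Warmuth, 1995], at a cost of $\log_2n$ bits each. The empty margin allows a saving. If the current vector leaves some data undecided, then any of them yields progress, so the decoder can pick one itself. An index is needed only when a data point is wrong by almost the whole margin, and such an update makes progress almost $V(\mu)$.

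Fix an integer $R>4/\mu$, and put $\eta=1/R$ and $\tilde X_i=(X_i,\mathbf 1-X_i)\in[0,1]^{2m}$.

**Algorithm** `Decode`$(\mathcal I',\xi)$, for $\mathcal I'\subseteq\mathcal I$ and a binary word $\xi$.

1. Read two bits, which say whether to return $\emptyset$, return $\mathcal I'$, or continue.
2. Read $u\in\{\eta,2\eta,\dots,1\}$. Set $u'=u+\eta$, $v'=u+\mu-3\eta$ and $v=u+\mu-2\eta$. Let $w$ be uniform on $[2m]$.
3. Repeatedly read and execute a two-bit instruction.
   - `Left` or `Right`: take the first $i\in\mathcal I'$ with $u'<w^\top\tilde X_i<v'$. Replace $w$ by $U(w,\tilde X_i,u',u)$ or by $U(w,\tilde X_i,v',v)$, respectively.
   - `Name`: read an index $i$. Replace $w$ by $U(w,\tilde X_i,u',v)$ if $w^\top\tilde X_i\le u'$, and by $U(w,\tilde X_i,v',u)$ otherwise.
   - `Stop`: return $\{i\in\mathcal I':w^\top\tilde X_i\ge v'\}$.

If $v\ge1$, if the word runs out, or if an instruction cannot be executed, the algorithm returns $\emptyset$. Each unnormalized weight is a product of at most $|\xi|$ rationals of polynomial size, so the running time is polynomial.

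**Lemma 3.** *Suppose that a split sends $S\subseteq\mathcal I'$ to the right and $\mathcal I'\setminus S$ to the left. For every integer*

$$K\ \ge\ \frac{\lceil\log_2n\rceil\ln(2m)}{V(\mu-3\eta)}+R^2\ln(2m)+\lceil\log_2R\rceil+4,\tag{4}$$

*there is $\xi\in\{0,1\}^K$ such that* `Decode`$(\mathcal I',\xi)=S$.

*Proof.* We may assume that both sides are nonempty. Write the vector of the split as $a=a^+-a^-$, with its positive and negative parts. Obtain a probability vector $p$ from $(a^+,a^-)$ by adding $(1-\|a\|_1)/2$ to coordinates $1$ and $m+1$. Then $p^\top\tilde X_i-a^\top X_i$ does not depend on $i$. So there is $\theta$ such that $p^\top\tilde X_i\le\theta$ on $\mathcal I'\setminus S$ and $p^\top\tilde X_i\ge\theta+\mu$ on $S$. Since both sides are nonempty, $\theta\in[0,1-\mu]$.

Let $u$ be the multiple of $\eta$ in $(\theta,\theta+\eta]$. Then $0<u<u'<v'<v<1$. Moreover, $p^\top\tilde X_i\le u$ on $\mathcal I'\setminus S$ and $p^\top\tilde X_i\ge v$ on $S$. We choose the instructions as follows.

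*Case 1: some $i\in\mathcal I'$ has $u'<w^\top\tilde X_i<v'$.* We write the true side of the first such $i$. By Lemma 2, $\mathrm{KL}(p\|w)$ decreases by at least $V(\eta)\ge2\eta^2$.

*Case 2: there is no such $i$.* If `Stop` returns $S$, we write it. Otherwise, some $i\in S$ has $w^\top\tilde X_i\le u'$, or some $i\in\mathcal I'\setminus S$ has $w^\top\tilde X_i\ge v'$. We name this $i$. Since $v-u'=v'-u=\mu-3\eta$, Lemma 2 gives a decrease of at least $V(\mu-3\eta)\ge2\eta^2$.

Initially $\mathrm{KL}(p\|w)\le\ln(2m)$, and this quantity stays nonnegative. So there are at most $R^2\ln(2m)/2$ updates, of which at most $\ln(2m)/V(\mu-3\eta)$ name an index. The word has length at most the right-hand side of (4), and we pad it after `Stop`. □

### 3.2 From the encoding to a MILP

Give each node $t$ a word $\xi_t\in\{0,1\}^K$. Starting at the root, apply `Decode` to the data reaching $t$, and send the returned set to the right and the rest to the left. Then give each leaf a majority class. This computes the assignment $z_{i,\ell}$, and bits $o_i$ marking the misclassified data, in polynomial time.

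By the standard simulation of algorithms by circuits, we can build in polynomial time a circuit of AND and NOT gates that maps $(\xi_t)_t$ to $(z,o)$. As in [Yannakakis, 1991], we express it by linear constraints. Each gate has a continuous variable $y$, and we use the linearization of [Fortet, 1960]:

$$y=1-y'\quad\text{(NOT)},\qquad y\ge0,\ \ y\le y',\ \ y\le y'',\ \ y\ge y'+y''-1\quad\text{(AND)}.\tag{5}$$

With $z$ and $o$ identified with the output gates, we obtain

$$
(B^H)\ \begin{cases}\min\ e\\ \text{s.t. }(1)-(3),\ \text{ and (5) for every gate}\\ \qquad\sum_io_i\le e\le n\\ \qquad \xi_t\in\{0,1\}^K\qquad t\in\mathcal N.\end{cases}
$$

**Proposition 1.** *$(B^H)$ is a polynomial-size formulation of $(T^H)$ with $NK$ binary variables. Consequently, as $n\to\infty$,*

$$I_T(n,m)\le(1+o(1))\,\frac{N\log_2n\,\ln(2m)}{V(\mu)}.$$

*Proof.* When the $\xi_t$ are binary, Constraints (5) force every gate to take its Boolean value. Hence $z$ is binary and $\sum_io_i$ is its number of errors. Constraints (1)–(3) then give $(a,b,e)\in E(T^H)$.

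Conversely, take a feasible tree of $(T^H)$. Lemma 3, applied from the root downwards, gives words that reproduce its assignment $z$.

The bound follows from (4) and the continuity of $V$, since $R$ can be an arbitrarily large constant. □

For $\alpha,\beta>0$, the same circuit can be appended to $(T^H)$, $(QF^H)$ or $(QG^H)$. It makes the integrality of all variables $z_{i,\ell}$ redundant.

## 4 Optimality of the new formulation

We now build datasets on which a split can select any one data point from each of about $\ln m/V(\mu)$ large groups, while keeping its margin empty.

### 4.1 Datasets with many splits

Fix $0<q<q'<1$ with $q'$ rational. A *$(k,Q,\varepsilon)$-design of width $D$* is a family of vectors $Y_{g,\sigma}\in\{0,1\}^D$, for $g\in[k]$ and $\sigma\in[Q]$, with the following property. For every choice $(\sigma_1,\dots,\sigma_k)\in[Q]^k$, there is a probability vector $p$ such that, for all $g$,

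$$p^\top Y_{g,\sigma_g}=q',\qquad |p^\top Y_{g,\sigma}-q|\le\varepsilon\quad\text{for }\sigma\ne\sigma_g.$$

We view these vectors as the rows of a matrix. The construction below composes a small random object with a code, in the manner of [Naor et al., 1995].

**Lemma 4.** *Let $\kappa=\mathrm{kl}(q'\|q)$ and fix $\varepsilon\in(0,1)$. There is a constant $C$ such that, for all $k\ge1$ and $Q\ge2$, a $(k,Q,\varepsilon)$-design of width at most $C\ln Q\cdot\exp((\kappa+\varepsilon)k)$ can be computed in time polynomial in $Q$ and $2^k$.*

*Proof.* Put $Q_0=\lceil4/\varepsilon\rceil$.

**1. A random matrix.** Let $r$ be a large constant such that $q'r$ is an integer. Take a matrix with rows $[r]\times[Q_0]$ and $W=\lceil\exp((\kappa+\varepsilon/2)r)\rceil$ columns. Its entries are independent and equal to 1 with probability $q$.

Fix a choice $\tau\in[Q_0]^r$. Call a column *good* if exactly $q'r$ of its entries in the chosen rows $(g,\tau_g)$ equal 1. This has probability

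$$\binom r{q'r}q^{q'r}(1-q)^{(1-q')r}\ge\frac{\exp(-\kappa r)}{r+1}.$$

The expected number of good columns is thus at least $\Lambda=\exp(\varepsilon r/2)/(r+1)$. By Chernoff's bound, there are fewer than $\Lambda/2$ with probability at most $\exp(-\Lambda/8)$.

Condition on a set of at least $\Lambda/2$ columns being the set of good columns. These columns remain independent. Their entries have mean $q'$ in the chosen rows, by symmetry, and mean $q$ in the other rows. By Hoeffding's inequality, the average of a row over the good columns is further than $r^{-2}$ from its mean with probability at most $2\exp(-\Lambda/r^4)$. For large $r$,

$$Q_0^r\big(\exp(-\Lambda/8)+2rQ_0\exp(-\Lambda/r^4)\big)<1.$$

We fix a matrix for which none of these failures occurs, for any $\tau$.

**2. Making the chosen averages exact.** For every column, every group $g$ and every bit, add a copy of the column in which all rows of group $g$ are overwritten by that bit. The width becomes $D_0=(2r+1)W$, which is at most $\exp((\kappa+\varepsilon)r)$ for large $r$.

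Given $\tau$, let $\pi_g$ be the average of row $(g,\tau_g)$ over the original good columns.

- If $\pi_g\ge q'$, give group $g$ the bit 0 and set $\lambda_g=(\pi_g-q')/\pi_g$.
- Otherwise, give it the bit 1 and set $\lambda_g=(q'-\pi_g)/(1-\pi_g)$.

In both cases $\lambda_g\le r^{-2}/\min(q',1-q')$, so $\sum_g\lambda_g\le1$ for large $r$.

Draw a good column uniformly. Independently, overwrite at most one group with its bit, taking group $g$ with probability $\lambda_g$. Under this distribution each chosen row has mean exactly $q'$. Every other row of group $g$ has mean within $r^{-2}+\lambda_g$ of $q$, which is at most $\varepsilon/2$ for large $r$. We have an $(r,Q_0,\varepsilon/2)$-design of constant size.

**3. More groups.** Form all columns obtained by stacking $\lceil k/r\rceil$ columns of this design, and delete the surplus groups. Product distributions show that this is a $(k,Q_0,\varepsilon/2)$-design. Its width is at most $D_0\exp((\kappa+\varepsilon)k)$.

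**4. Larger groups.** Let $s=\lceil8\varepsilon^{-2}\ln Q\rceil$. By Hoeffding's inequality, a random word of $[Q_0]^s$ agrees with a given word in more than $\varepsilon s/2$ positions with probability at most $\exp(-\varepsilon^2s/8)\le1/Q$. A greedy scan of the $Q_0^s=Q^{O(1)}$ words therefore finds $\psi(1),\dots,\psi(Q)$ that pairwise agree in at most $\varepsilon s/2$ positions.

Let $Y_{g,\sigma}$ be the concatenation of the rows $(g,\psi_1(\sigma)),\dots,(g,\psi_s(\sigma))$ of Step 3. Given $(\sigma_g)_g$, let the $j$-th piece of $p$ be $1/s$ times the vector of Step 3 for the choice $(\psi_j(\sigma_g))_g$.

If $\sigma=\sigma_g$, every piece has average $q'$. If $\sigma\ne\sigma_g$, all pieces except a fraction at most $\varepsilon/2$ have average within $\varepsilon/2$ of $q$. Hence $|p^\top Y_{g,\sigma}-q|\le\varepsilon$. □

We apply Lemma 4 with the following parameters. Given $\gamma>0$, the continuity of $\mathrm{kl}$ provides rationals $\theta\in(0,1-\mu)$ and $0<\varepsilon<\min(\theta,\mu)/3$ such that

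$$\mathrm{kl}(\theta+\mu\,\|\,\theta-2\varepsilon)+\varepsilon\le V(\mu)+\gamma.$$

Put $\bar b=q'=\theta+\mu$ and $q=\theta-2\varepsilon$. The designs then satisfy

$$D\le C\ln Q\cdot\exp\big((V(\mu)+\gamma)k\big),\tag{6}$$

$$p^\top Y_{g,\sigma_g}=\bar b,\qquad \theta-\mu<p^\top Y_{g,\sigma}\le\theta-\varepsilon\quad\text{for }\sigma\ne\sigma_g.\tag{7}$$

### 4.2 The lower bound

**Proposition 2.** *Let $n,m\to\infty$ with $\ln\ln n=o(\ln m)$ and $\ln\ln m=o(\ln n)$. Then*

$$I_T(n,m)=(1+o(1))\,\frac{(2^\delta-1)\log_2n\,\ln m}{V(\mu)}.$$

*Moreover, the largest number of partitions of $n$ points of $[0,1]^m$ that can be made by splits blocking no point is $\exp\big((1+o(1))\ln n\ln m/V(\mu)\big)$.*

*Proof.* The upper bounds follow from Proposition 1 and Lemma 3. For the lower bounds, fix $\gamma>0$ and take a design with

$$k=\left\lfloor\frac{\ln m-\ln(CN\ln n)}{V(\mu)+\gamma}\right\rfloor,\qquad Q=\left\lfloor\frac n{Nk}\right\rfloor.$$

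Then $NkQ\le n$, and $ND\le m$ by (6).

Give each node $t$ its own block $J_t$ of $D$ features. For each $(t,g,\sigma)$, create a data point of arbitrary class, equal to $Y_{g,\sigma}$ on $J_t$. On a block $J_{t'}$ with $t'\ne t$, its features all equal $\theta$ if $t$ lies in the left subtree of $t'$, and $\bar b$ otherwise.

Consider any tree in which each $a_t$ is a probability vector supported on $J_t$ and each $b_t$ equals $\bar b$. In such a tree, the data point $(t,g,\sigma)$ reaches $t$ and cannot be blocked at any other node.

Now choose an element of $[Q]^k$ at each node, and let $a_t$ be the corresponding vector $p$. By (7), no data point is blocked. With $e=n$, we obtain $Q^{Nk}$ points of $E(T^H)$.

Take two of them. There is a triple $(t,g,\sigma)$ that is chosen in the first and not in the second. In the midpoint tree this data point still reaches $t$. By (7), its value there lies strictly between $(\bar b+\theta-\mu)/2=\theta$ and $\bar b$, so it is blocked. Lemma 1 gives

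$$I_T(n,m)\ge Nk\log_2Q=(1-o(1))\frac{N\log_2n\,\ln m}{V(\mu)+\gamma}.$$

For $\delta=1$, the same construction gives $Q^k$ distinct partitions. Since $\gamma$ is arbitrary, both claims follow. □

## 5 The case of the flow model $(F^H)$

When data may be blocked, very small changes of a split can affect the objective. The margin then disappears from the leading term.

**Proposition 3.** *For all integers $D\ge1$ and $Q\ge2$, we have $I_F(2NDQ,\,D+N)\ge ND\log_2Q$. If $m\to\infty$ and $n/m\to\infty$, then*

$$I_F(n,m)=(1+o(1))\,(2^\delta-1)\,m\log_2(n/m).$$

*Proof.* **1. Lower bound.** Put

$$\rho=\frac{1-\mu}2,\qquad b^*=\frac{1+\mu}2,\qquad \zeta=\frac{\min(\mu,\rho)}D,\qquad H=\{\zeta2^{-1},\dots,\zeta2^{-Q}\}.$$

We use $D$ shared features and one private feature for each node. For $t\in\mathcal N$, $j\in[D]$ and $h\in H$, create a *right point* of class 1 and a *left point* of class 0, as follows.

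- Shared feature $j$ equals 1, and the other shared features equal 0.
- The private feature of $t$ equals $(b^*-h)/b^*$ for the right point and $(\rho-h)/b^*$ for the left point.
- The private feature of a proper ancestor of $t$ equals 0 or 1, according as $t$ lies in its left or right subtree.
- All other private features equal 1 for the right point and 0 for the left point.

Given $y\in(0,\zeta)^{\mathcal N\times[D]}$, let $a_t$ have coefficient $b^*$ on the private feature of $t$, coefficient $y_{t,j}$ on shared feature $j$, and 0 elsewhere. Let $b_t=b^*$. Then $0<\|a_t\|_1\le b^*+\rho=1$, so these are splits and every node must be active.

A private feature equal to 0 sends a data point to the left at its node, and one equal to 1 sends it to the right. So the points $(t,j,h)$ reach $t$ and can only be blocked there. Their values at $t$ are

$$b^*+(y_{t,j}-h)\qquad\text{and}\qquad b^*-\mu+(y_{t,j}-h).$$

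Since $|y_{t,j}-h|<\mu$, the right point goes right if $y_{t,j}\ge h$ and is blocked otherwise. Similarly, the left point goes left if $y_{t,j}\le h$ and is blocked otherwise. Among the $2Q$ points of a pair $(t,j)$, exactly $Q-1$ are blocked if $y_{t,j}\in H$, and exactly $Q$ otherwise.

Give class 0 to the leaves that are left children and class 1 to the others. Then every unblocked point is correctly classified. Hence each $y\in H^{\mathcal N\times[D]}$ gives a point of $E(F^H)$ with $e=ND(Q-1)$.

The mean of two distinct elements of $H$ is never in $H$. So the midpoint of two such trees blocks more than $e$ data, and Lemma 1 gives the first claim. Taking $D=m-N$ and $Q=\lfloor n/(2ND)\rfloor$ gives the asymptotic lower bound.

**2. Upper bound.** The *record* of a split is the list of truth values of the $2n$ inequalities $a^\top X_i\ge b$ and $a^\top X_i\le b-\mu$. These are homogeneous linear inequalities in $(a,b,1)\in\mathbb R^{m+2}$. Homogeneous halfspaces of $\mathbb R^{m+2}$ have VC dimension $m+2$. By the lemma of [Sauer, 1972], there are at most $(6n/(m+2))^{m+2}$ records when $2n\ge m+2$.

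Fix the set of active nodes and a record for each of them. This determines the paths of the data and the least number of errors $e_0$. Consider the polytope in which inactive nodes have the split $(0,0)$, each active node has a split satisfying the inequalities recorded as true, and $e_0\le e\le n$.

Throughout this polytope, every data point that is unblocked according to the records follows the same path. So the polytope lies in $E(F^H)$. These polytopes cover $E(F^H)$, and their number $P$ is at most $2^N(6n/(m+2))^{N(m+2)}$.

Append a distinct word of $\{0,1\}^{\lceil\log_2P\rceil}$ to each polytope and take the convex hull. This is a formulation with $\lceil\log_2P\rceil=(1+o(1))Nm\log_2(n/m)$ binary variables. □

With $Q=2$ and $D=\lfloor n/(4N)\rfloor$, we get $I_F(n,n)\ge n/4-N$ for large $n$. Model $(F^H)$ itself has $O(n+m)$ binary variables. Together with Proposition 2, this gives

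$$I_T(n,n)=\Theta(\log^2n),\qquad I_F(n,n)=\Theta(n).$$

## 6 Computational complexity

A reformulation could discard feasible trees and preserve only the optimal value. To cover this possibility, we consider the decision problem of each model: given a dataset and an integer $e$, is there a solution with at most $e$ errors?

The class $\beta_2\mathrm P$ consists of the problems that are decidable in polynomial time with $O(\log^2s)$ nondeterministic bits on inputs of size $s$ [Kintala and Fischer, 1980, Díaz and Torán, 1990]. We reduce circuit satisfiability to both models through a common construction.

### 6.1 Encoding a circuit in a split

Consider a circuit of AND and NOT gates with $\nu$ inputs and $G$ wires, where a wire is an input or a gate. Fix $\gamma>0$, and take $\theta$, $\bar b$ and $\varepsilon$ as in Section 4.1.

The features form nonempty blocks $J_1,\dots,J_\delta$, together with one extra feature $j_0$. Block $J_\delta$ contains at least one feature for each wire $\omega$ and one slack feature. Let $\Delta$ be the set of probability vectors supported on $J_\delta$. For $a\in\Delta$, put $y_\omega=Ga_\omega/\varepsilon$.

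A rational affine function on $\Delta$ can be written $\varphi(a)=c^\top a$. Its *test point* has features $\bar b+\lambda c_j$ on $J_\delta$, $\bar b$ on the other blocks, and 1 on $j_0$, where $\lambda=\min(\bar b,1-\bar b)/(1+\|c\|_\infty)$. For $a\in\Delta$, the split $(a,\bar b)$ sends this point to the right exactly when $\varphi(a)\ge0$.

We identify both the leaves and the classes with the words $\ell\in\{0,1\}^\delta$, where 1 means right. Put $\ell^+=1\cdots11$ and $\ell^-=1\cdots10$. The *frame* consists of $e+1$ copies of each of the following data.

- For each $\ell$, an anchor $A_\ell$ of class $\ell$. It equals $\theta+\mu\ell_h$ on block $J_h$. Its feature $j_0$ equals $\ell_\delta$, except that it equals 1 for $\ell=\ell^-$.
- The test points, of class $\ell^+$, of the inequalities $0\le y_\omega\le1$, of Constraints (5), and of $y_{\rm output}\ge1$. An equation counts as two inequalities.

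Given probability vectors $a^h$ supported on $J_h$, we define a *standard tree*. All nodes of level $h<\delta$ use the split $(a^h,\bar b)$, where the root has level 1. The rightmost node of level $\delta$ uses $(a^\delta,\bar b)$. The other nodes of that level test feature $j_0$ with threshold 1. Leaf $\ell$ predicts class $\ell$.

A standard tree classifies every anchor correctly. It classifies the test point of $\varphi$ correctly exactly when $\varphi(a^\delta)\ge0$.

**Lemma 5.** *Consider a dataset containing the frame, and a solution of either model with at most $e$ errors. There is $a\in\Delta$ such that $a^\top X\ge\bar b$ for every correctly classified $X$ of class $\ell^+$. If the inputs $y_\omega$ defined by $a$ are binary, then they satisfy the circuit.*

*Proof.* Every point of the frame is correctly classified, since it has $e+1$ copies. There are $2^\delta$ classes and at most $2^\delta$ nodes at which a path can end. So each class is predicted at exactly one of these nodes.

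Consider the node at which the paths of $A_{\ell^+}$ and $A_{\ell^-}$ separate. All correctly classified data $X$ of class $\ell^+$ follow $A_{\ell^+}$ there. Replacing the pair $(a,b)$ of this node by $(-a,\mu-b)$ exchanges its two sides. We may therefore assume that $\|a\|_1\le1$, that $a^\top X\ge b$ for these data, and that $a^\top A_{\ell^-}\le b-\mu$.

The vector $A_{\ell^+}-A_{\ell^-}$ equals $\mu$ on $J_\delta$ and 0 elsewhere. Hence $\sum_{j\in J_\delta}a_j\ge1$, which forces $a\in\Delta$. The two anchors then give $\bar b\ge b\ge\theta+\mu$, so $b=\bar b$.

In particular, $a$ satisfies all inequalities of the frame. If the inputs are binary, these inequalities evaluate the circuit and force its output to be 1. □

For an assignment $\sigma$ of a set of inputs, we define the affine function

$$\mathrm{dist}_\sigma(a)=\sum_{\omega:\,\sigma_\omega=0}y_\omega+\sum_{\omega:\,\sigma_\omega=1}(1-y_\omega).$$

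When $0\le y\le1$, the inequality $\mathrm{dist}_\sigma(a)\le0$ means that $y$ agrees with $\sigma$ on this set.

### 6.2 Comparison of the two models

We begin with the flow model. Its hardness is in line with known results on maximum feasible subsystems [Amaldi and Kann, 1995].

**Proposition 4.** *The decision problem of $(F^H)$ is NP-complete.*

*Proof.* It is in NP, since $(F^H)$ is a MILP of polynomial size. For hardness, take the frame with $e=\nu$. For each input and each of its two values $\sigma$, add the test point of $-\mathrm{dist}_\sigma$, with class $\ell^+$.

Suppose that the circuit is satisfiable. Choose $a^\delta$ so that $y$ gives the wire values of a satisfying assignment, with the remaining weight on the slack feature. A standard tree then makes $\nu$ errors.

Conversely, a solution with at most $\nu$ errors classifies at least $\nu$ of the added points correctly. By Lemma 5, each of them fixes an input $y_\omega$ to a binary value, so at most one is correct for each input. Hence all inputs are binary, and the circuit is satisfiable. □

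This reduction leaves $\nu$ data in the margin. For $(T^H)$, we use the designs to move the rejected data across it.

**Proposition 5.** *The decision problem of $(T^H)$ is $\beta_2\mathrm P$-complete under polynomial-time many-one reductions. Moreover, $(T^H)$ can be solved in time $2^{\delta K}$ times a polynomial, with $K$ as in (4).*

*Proof.* **1. Upper bounds.** For membership, guess the $NK$ binary variables of $(B^H)$ and solve the remaining linear program.

For the running time, enumerate the $2^K$ words at the root. Test by linear programming whether a split realizes the decoded partition. If so, solve the two subtrees independently in the same way. This is exact by Lemma 3, and it makes $O(2^{\delta K})$ calls.

**2. The reduction.** Add unused inputs so that $\nu=\delta k^2$. Divide the inputs into groups $(h,g)\in[\delta]\times[k]$, each of size $k$. Take a design with $Q=2^k$, and identify $[Q]$ with the assignments of a group. Each block $J_h$ has $D$ design features, and $J_\delta$ also has the wire and slack features.

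Take the frame with $e=\delta k(Q-1)$. For each group $(h,g)$ and each assignment $\sigma$ of this group, add the following data of class $\ell^+$.

- If $h<\delta$, add a point $Z_{h,g,\sigma}$. It is the test point of $-\mathrm{dist}_\sigma$, with its features on $J_h$ replaced by $Y_{g,\sigma}$.
- If $h=\delta$, add a point $Z_{\delta,g,\sigma}$ equal to $Y_{g,\sigma}$ on the design features of $J_\delta$, to 1 on $j_0$, and to $\bar b$ elsewhere. Also add its *companion*, which is the test point of
$$\frac k\mu\big(\bar b-a^\top Z_{\delta,g,\sigma}\big)-\mathrm{dist}_\sigma(a).\tag{8}$$

**3. From a tree to an assignment.** Suppose that a solution has at most $e$ errors. Call a triple $(h,g,\sigma)$ *selected* if all its added data are correctly classified. Each other triple costs at least one error, so at least $\delta k$ of the $\delta kQ$ triples are selected.

Let $a$ be given by Lemma 5. Every selected triple has $\mathrm{dist}_\sigma(a)\le0$. For $h<\delta$, this holds because $a$ is supported on $J_\delta$. For $h=\delta$, it follows from $a^\top Z_{\delta,g,\sigma}\ge\bar b$ and the nonnegativity of (8).

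So each group has at most one selected triple, and hence exactly one. All inputs are binary, and the circuit is satisfiable.

**4. From an assignment to a tree.** A satisfying assignment chooses one $\sigma$ in each group. Let $p^h$ be the design vector for the choices in the groups $(h,1),\dots,(h,k)$. Set $a^h=p^h$ for $h<\delta$. Let $a^\delta$ equal $(1-\varepsilon)p^\delta$ on the design features, $\varepsilon/G$ on the true wires and 0 on the false wires. The slack feature takes the remaining weight.

The standard tree classifies the frame correctly. We check the added data with (7).

*Case 1: $h<\delta$.* A chosen point $Z_{h,g,\sigma}$ has value $\bar b$ at every level and reaches $\ell^+$. An unchosen point turns left at level $h$ and right at the other levels before $\delta$. At level $\delta$ it meets a split on $j_0$, which does not block it.

*Case 2: $h=\delta$.* The point and its companion reach the rightmost node of level $\delta$. The value of the point there is $(1-\varepsilon)(p^\delta)^\top Y_{g,\sigma}+\varepsilon\bar b$. If $\sigma$ is chosen, this value is $\bar b$ and (8) equals 0. Otherwise it is at most $\theta$, so the point goes left, and (8) is at least $k-\mathrm{dist}_\sigma(a^\delta)\ge0$. The companion is correctly classified in both cases.

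No data point is blocked, and the errors are exactly the $e$ unchosen points.

**5. Size.** By (6), the instance has

$$n=O(Gk2^k),\qquad m=O\big(G+k\exp((V(\mu)+\gamma)k)\big),\tag{9}$$

and it is built in time $2^{O(\sqrt\nu)}G^{O(1)}$. An instance of size $s$ of a problem in $\beta_2\mathrm P$ yields a circuit of polynomial size with $\nu=O(\log^2s)$ inputs. The reduction is therefore polynomial in $s$. □

Suppose that a polynomial-time algorithm transformed $(F^H)$ into a MILP with the same optimal value, whose integer variables are polylogarithmically many binaries. By Proposition 4, all of NP would have quasi-polynomial algorithms. By Proposition 5, the same would follow if $(T^H)$ were NP-hard for fixed $\delta$ and $\mu$.

The reduction also preserves the constant in the running time. If $G=2^{o(\sqrt\nu)}$, then (9) gives

$$\frac{\delta\log_2n\,\ln m}{V(\mu)}\le\Big(1+\frac{\gamma}{V(\mu)}+o(1)\Big)\nu.$$

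Since $\gamma$ is arbitrary, any constant-factor improvement of the exponent $\delta\log_2n\ln m/V(\mu)$ would decide the satisfiability of arbitrary circuits of size $2^{o(\sqrt\nu)}$ in time $2^{(1-\Omega(1))\nu}$. We state this only as an implication. None of our results uses the Exponential Time Hypothesis, which was recently refuted (see [Gaspers, 2026]).

## 7 Conclusion

Allowing misclassified data in the margin changes the number of integer variables that an oblique tree model needs from polylogarithmic to linear. We determined both numbers to first order, for every fixed depth and margin, and showed that the two models are complete for $\beta_2\mathrm P$ and for NP respectively.

These results are asymptotic. With $\mu=10^{-4}$, as in the experiments of [Alès et al., 2023], the bound (4) exceeds the size of the usual datasets. We make no claim about the continuous relaxation or the solution times of $(B^H)$. It remains to determine $I_T$ when $\mu$ decreases with $n$, and to find out whether few integer variables can be combined with a strong relaxation.

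## References

Aghaei, S., Gómez, A., and Vayanos, P. (2020). Learning optimal classification trees: Strong max-flow formulations. arXiv:2002.09142.

Alès, Z., Huré, V., and Lambert, A. (2023). New optimization models for optimal classification trees. *Computers & Operations Research*, 106515.

Amaldi, E. and Kann, V. (1995). The complexity and approximability of finding maximum feasible subsystems of linear relations. *Theoretical Computer Science*, 147:181–210.

Bertsimas, D. and Dunn, J. (2017). Optimal classification trees. *Machine Learning*, 106(7):1039–1082.

Cevallos, A., Weltge, S., and Zenklusen, R. (2018). Lifting linear extension complexity bounds to the mixed-integer setting. *Proceedings of SODA*.

Diakonikolas, I., Kane, D. M., and Manurangsi, P. (2020). The complexity of adversarially robust proper learning of halfspaces with agnostic noise. arXiv:2007.15220.

Díaz, J. and Torán, J. (1990). Classes of bounded nondeterminism. *Mathematical Systems Theory*, 23:21–32.

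Floyd, S. and Warmuth, M. (1995). Sample compression, learnability, and the Vapnik–Chervonenkis dimension. *Machine Learning*, 21:269–304.

Fortet, R. (1960). L'algèbre de Boole et ses applications en recherche opérationnelle. *Trabajos de Estadística*, 11(2):111–118.

Freund, Y. and Schapire, R. E. (1999). Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 29:79–103.

Gaspers, S. (2026). A refutation of #ETH via Ring CSPs, and its algorithmic consequences. arXiv:2612.34699.

Günlük, O., Kalagnanam, J., Li, M., Menickelly, M., and Scheinberg, K. (2016). Optimal generalized decision trees via integer programming. arXiv:1612.03225.

Karnin, Z., Liberty, E., Lovett, S., Schwartz, R., and Weinstein, O. (2011). On the furthest hyperplane problem and maximal margin clustering. arXiv:1107.1358.

Kintala, C. M. R. and Fischer, P. C. (1980). Refining nondeterminism in relativized polynomial-time bounded computations. *SIAM Journal on Computing*, 9(1):46–53.

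Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318.

Lubin, M., Zadik, I., and Vielma, J. P. (2017). Regularity in mixed-integer convex representability. arXiv:1706.05135.

Naor, M., Schulman, L. J., and Srinivasan, A. (1995). Splitters and near-optimal derandomization. *Proceedings of FOCS*.

Sauer, N. (1972). On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13:145–147.

Schapire, R. E., Freund, Y., Bartlett, P., and Lee, W. S. (1998). Boosting the margin: A new explanation for the effectiveness of voting methods. *The Annals of Statistics*, 26(5):1651–1686.

Vajda, I. (1970). Note on discrimination information and variation. *IEEE Transactions on Information Theory*, 16(6):771–773.

Verwer, S. and Zhang, Y. (2019). Learning optimal classification trees using a binary linear program formulation. *Proceedings of AAAI*, 33:1625–1632.

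Yannakakis, M. (1991). Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43(3):441–466.

Zhang, T. (2002). Covering number bounds of certain regularized linear function classes. *Journal of Machine Learning Research*, 2:527–550.
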